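# Conversational Bandits with Hybrid Feedback and an Unknown Comparison Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Conversational bandits with hybrid feedback learn a user's preferences from rewards on items and from comparisons between key-terms. Their guarantees assume that the learner knows the link that turns a utility gap into a choice probability. We ask what the comparisons are worth when this link is unknown. For a Gaussian pool of $P$ key-terms spanning $r\lesssim P/\log P$ dimensions, we determine the minimax regret up to logarithmic factors, for every horizon, conversation schedule and integer smoothness of the link. Not knowing the link acts as a cap on the number of conversations. If only bounds on its slope are known, nothing is lost during the first $P^8$ comparisons, and later comparisons do not improve the rate. For links with $s$ bounded derivatives, the cap is $r^{s-1}P^{4s+4}$. Key-term ratings obey the same law with $\sqrt P$ in place of $P$, so comparisons square the effective size of the pool. The rates are attained by an algorithm that asks questions whose predicted utility gaps almost coincide. For slope-bounded links, the lower bound holds for every pool.

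## 1 Introduction

A conversational recommender supplements feedback on items with questions about key-terms, such as genres [1]. Zou, Zeng and Zuo [2] recently studied a hybrid version, in which items return absolute rewards and key-terms are compared in pairs. Their algorithm, HyConUCB, fits both sources with one likelihood. If the key-terms cover all $d$ dimensions evenly and $\rho\ge1$ comparisons are made per round, its regret is of order $d\sqrt{T/\rho}$, against $d\sqrt T$ from rewards alone.

This gain relies on a known comparison link $\mu_{\rm d}$. In fact, a binary canonical generalized linear model is necessarily logistic, so the model of [2] commits to Bradley–Terry responses. The assumption is harder to remove here than in ordinary regression. The learner can only ask about a fixed, finite pool of key-terms, so it observes the link at finitely many unknown points. It must then transfer what it has learned to items that it never compares. Even the direction of the preference vector is generally not identified.

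For example, suppose that a user picks comedy over horror exactly as often as drama over western. Whatever the link, the two utility gaps are equal, which gives one linear equation for the preference vector. Exact ties are rare, but $P$ key-terms form about $P^4$ quadruples, and some of them are very nearly tied. We show that these near-ties determine how much can be learned. Table 1 gives the resulting rates.

**Table 1.** Regret for a Gaussian pool spanning $\mathbb R^d$, with $\rho\ge 1$ conversations per round and $T\ge d^2$.

| Key-term feedback | Link | Regret | Useful conversations |
|---|---|---|---|
| None [3] | – | $\tilde O(d\sqrt T)$ | – |
| Comparisons [2] | known | $\tilde O(d\sqrt{T/\rho})$ (leading term) | all |
| Ratings (ours) | bounded slope | $\tilde\Theta(d\sqrt{T/\rho}+\min\{dT/P^2,\,d\sqrt T\})$ | $P^4$ |
| Comparisons (ours) | bounded slope | $\tilde\Theta(d\sqrt{T/\rho}+\min\{dT/P^4,\,d\sqrt T\})$ | $P^8$ |
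| Comparisons (ours) | $s$ derivatives | $\tilde\Theta(d\sqrt{T/\rho}+\min\{d^{(3-s)/2}T/P^{2s+2},\,d\sqrt T\})$ | $d^{s-1}P^{4s+4}$ |

*The parameter norm and the curvature bounds are treated as constants.*

The paper makes three contributions.

- We give **TieConUCB**, which never estimates the comparison link. Until the cap is reached, it matches the best rate available to a learner that knows the link.
- We prove a **matching lower bound**, for all schedules and under partial coverage of the feature space. The hard links are small perturbations of the logistic function.
- We obtain a **polynomial separation between relative and absolute key-term feedback**. For slope-bounded links, every pool of rated key-terms needs about $P^2$ members to match $P$ compared ones.

## 2 Related Work

**Conversational Bandits.** The model is due to Zhang et al. [1]. Key-term comparisons were added in [4] and analyzed under generalized linear models in [5, 2]. Zeng et al. [6] study best-arm identification with hybrid feedback. The guarantees in these works assume known links. The closest is [2], whose protocol we use. Its example favoring comparisons over ratings rests on saturation of the logistic curve, whereas our separation holds at constant curvature.

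**Unknown Links.** With independent Gaussian or otherwise continuous covariates, the direction of a single-index model can be estimated without the link [7, 8]. With discrete covariates, it is known to be only partially identified [9, 10]. A related question in ordinal embedding asks how well the order of distances determines a configuration [11, 12]. Ellenberg and Jain [12] bound this ambiguity from below by counting near-ties, and our lower bound starts from the same idea. We are not aware of earlier matching rates in the pool size, dimension and smoothness, for either estimation or regret.

**Differencing and Subspace Regularization.** Canceling an unknown function by differencing observations with nearby arguments is a classical device [13, 14]. Our iteration also resembles the Isotron [15]. The new step is to show that a finite pool contains a well-conditioned design of extremely close ties in every direction. Our arm rule uses the regularizer of LowOFUL [16], and our testing argument is the usual hypercube reduction [17, Chapter 24].

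## 3 Problem Formulation

### 3.1 Link Functions

Fix $S\ge1$ and an integer $s\ge1$, and let $\mu_{\rm c}(u)=1/(1+e^{-u})$. The class $\mathcal G_s$ consists of the functions $\mu:[-2S,2S]\to[0,1]$ such that $\mu^{(s-1)}$ is absolutely continuous and, almost everywhere,
$$
\mu(-u)=1-\mu(u),\qquad \dot\mu\ge 1/\Lambda,\qquad |\mu^{(j)}|\le\Lambda\quad(1\le j\le s).
$$
The constant $\Lambda$ is large enough that $\mu_{\rm c}$ satisfies these inequalities strictly. The case $s=1$ bounds only the slope. The case $s=2$ adds self-concordance, as assumed in [2].

Throughout, $C$ and $c$ are positive constants that depend only on $s,S,\Lambda$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide these constants and powers of $\log(PT/\delta)$, where $\delta\le1/2$ is a failure probability.

### 3.2 Conversational Bandits with an Unknown Link

The user has a preference vector $\theta^\star\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le S\}$ and a link $\mu_{\rm d}\in\mathcal G_s$. Both are unknown. The $P$ key-terms have known features $\tilde x_1,\dots,\tilde x_P$ in the unit ball, each a weighted average of arm features. We treat two question pools together:
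$$
\mathcal Q=\{\tilde x_k-\tilde x_{k'}:k\ne k'\}\quad(\text{comparisons},\ m=2),\qquad
\mathcal Q=\{\pm\tilde x_k\}\quad(\text{ratings},\ m=1).
$$
Asking $q\in\mathcal Q$ returns an independent Bernoulli answer with mean $\mu_{\rm d}(q^\top\theta^\star)$. To ask $-\tilde x_k$, the learner flips a rating of $k$. Set $N=P^m$, so that $|\mathcal Q|\le2N$. Let $U=\operatorname{span}\mathcal Q$ have dimension $r\ge2$ and orthogonal projection $P_U$.

The schedule $b(t)$ is nondecreasing and integer-valued, with $b(0)=0$. In round $t$, the learner first asks up to $b(t)-b(t-1)$ questions. It then selects $x_t$ from a finite candidate set $\mathcal X_t$ in the unit ball and receives $y_t\sim\mathrm{Ber}(\mu_{\rm c}(x_t^\top\theta^\star))$. Its regret is
$$
R(T)=\sum_{t=1}^T\Big\{\max_{x\in\mathcal X_t}\mu_{\rm c}(x^\top\theta^\star)-\mu_{\rm c}(x_t^\top\theta^\star)\Big\}.
$$
For a given pool, $R^\star(T)$ is the minimax expected regret. The maximum is over the arms, the candidate sets, $\theta^\star$ and $\mu_{\rm d}$, all of which may depend on the pool.

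Except in Section 6, the pool is **Gaussian**:
$$
\tilde x_k=\sigma g_k,\qquad g_k\overset{\rm iid}{\sim}\mathcal N(0,P_U),\qquad \sigma=\frac1{\sqrt r+2\sqrt{\log P}},\qquad P\ge C_0\,r\log P .
$$
By Gaussian concentration, all features lie in the unit ball with probability at least $1-1/P$. Every high-probability event about the pool includes this one. The constant $C_0$ is chosen last and sufficiently large, and no other constant depends on it.

## 4 Near-Tie Conversational UCB Algorithm

### 4.1 Near-Tie Designs

For a unit vector $w\in U$, let $\Pi_w=P_U-ww^\top$. With constants $C_1,C_2$ fixed in Appendix A.1, define for $j\in\{1,s\}$
$$
M=\lceil C_1r\log P\rceil,\qquad h_j=\Big(\frac{C_2M}{N^{j+1}}\Big)^{1/j},\qquad f_j=\sigma^{j-1}h_j^{\,j},\qquad \Delta=P^{-3s-1}.
$$
For large $C_0$ we have $C_2M\le P$ and $\sigma\ge1/P$. Hence
$$
h_j\le 1/P,\qquad \Delta\le f_s\le f_1\le1/P. \tag{1}
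$$

An **order-$j$ tie at $w$** is a tuple $(q_0,\dots,q_j)$ of questions with $|(q_i-q_0)^\top w|\le\sigma h_j$ for all $i$. Its weights form a unit vector $\ell\in\mathbb R^{j+1}$ satisfying
$$
\sum_{i=0}^j\ell_i\,(q_i^\top w)^l=0\qquad(0\le l<j). \tag{2}
$$
These are $j$ equations in $j+1$ unknowns. We select a solution by a fixed rule that depends only on the numbers $q_i^\top w$. The **contrast** of the tie is $z=\Pi_w\sum_i\ell_iq_i$.

Fix an orthonormal basis of $U$. Let $[w]$ be obtained by rounding each coordinate of $w$ to the nearest multiple of $\Delta/\sqrt r$ and then normalizing. Then $\|[w]-w\|\le\Delta$, and $[w]$ ranges over a set $\mathcal W$ with at most $P^{(3s+2)r}$ elements.

**Lemma 4.1.** *With probability at least $1-2/P$ over the pool, the following hold. There is a distribution $\pi_0$ on $\mathcal Q$ with $\frac{\sigma^2}5P_U\preceq\mathbb E_{\pi_0}qq^\top\preceq5\sigma^2P_U$. For every $w\in\mathcal W$ and $j\in\{1,s\}$, there is a distribution $\pi_{w,j}$ on order-$j$ ties at $w$ with*
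$$
\tfrac{\sigma^2}5\,\Pi_w\preceq\mathbb E_{\pi_{w,j}}zz^\top\preceq5\sigma^2\,\Pi_w. \tag{3}
$$

The proof is in Appendix A.1. Condition (3) is a semidefinite feasibility problem in at most $(2N)^{s+1}$ variables, so each design can be found in polynomial time for fixed $s$.

### 4.2 Algorithm Design

We begin with the *key-term* rule. Given a budget of $n$ questions and a confidence level $\delta$, set
$$
K=5\Lambda,\qquad \chi=\frac1{64K^6},\qquad J=\lceil\chi^{-1}\log 2n\rceil,\qquad n'=\Big\lfloor\frac n{(2J+1)(s+1)}\Big\rfloor,
$$
$$
\mathsf e=\frac{2(s+1)}{\sigma^2\sqrt{n'}}\Big(1+\sqrt{2\log\tfrac{2J+1}\delta}\Big).
$$

> **Algorithm 1: Direction estimation**
>
> 1. Ask $n'$ independent questions $q\sim\pi_0$. Let $\hat g_0$ be the average of $\sigma^{-2}(o-\frac12)q$, where $o$ is the answer to $q$. If $n'=0$ or $\hat g_0=0$, return any unit vector in $U$.
> 2. Set $w=[\hat g_0/\|\hat g_0\|]$ and $\eta=1/(2K^2\|\hat g_0\|)$.
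> 3. Repeat the following $J$ times with $j=1$:
>    - Draw $n'$ independent ties from $\pi_{w,j}$. For each tie, ask its questions and form $Y=\sum_i\ell_io_i$.
>    - Let $\hat g$ be the average of $\sigma^{-2}Yz$, and set $w\leftarrow[(w+\eta\hat g)/\|w+\eta\hat g\|]$.
> 4. If $s\ge2$ and $\mathsf e\le f_1$, run step 3 again with $j=s$.
> 5. Return $w$.

**Lemma 4.2.** *Suppose that the pool satisfies Lemma 4.1. For every $\theta^\star\in\Theta$ and $\mu_{\rm d}\in\mathcal G_s$, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$
\operatorname{dist}(P_U\theta^\star,\ \mathbb R_+w)\le\varepsilon(n,\delta):=C\Big(\frac{\log(2n/\delta)}{\sigma^2\sqrt n}+f_s\Big).
$$

The proof is in Appendix A.2. The *arm* rule uses rewards to learn what remains: the length of $P_U\theta^\star$, the component in $U^\perp$, and the residual error in direction.

> **Algorithm 2: TieConUCB**
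>
> *Conversations.* Run Algorithm 1 successively with budgets $n=1,2,4,\dots$ and confidence levels $\delta/(4n)$.
>
> *Arms.* For $\tau=1,2,4,\dots$, play the epoch $\tau\le t<2\tau$ as follows.
>
> 1. Let $w$ and $\varepsilon$ be the output and the error bound of the last run completed by round $\tau$. If there is none, set $\varepsilon=\infty$.
> 2. If $\varepsilon\sqrt\tau\le d$ and $r=d$, maximize $x^\top w$ throughout the epoch and skip steps 3 and 4.
> 3. If $\varepsilon\sqrt\tau\le d$, set $\Theta'=\{\theta\in\Theta:\|\Pi_w\theta\|\le\varepsilon\}$, $H_\tau=I+(\sqrt\tau/\varepsilon)\Pi_w$ and $B=S^2+\varepsilon\sqrt\tau$. Otherwise set $\Theta'=\Theta$, $H_\tau=I$ and $B=S^2$.
> 4. In round $t$, let $\hat\theta_t$ maximize the likelihood of the epoch's rewards over $\Theta'$. Select the arm that maximizes $x^\top\hat\theta_t+\gamma_t\|x\|_{H_t^{-1}}$, where
> $$H_t=H_\tau+\sum_{\tau\le i<t}x_ix_i^\top,\qquad \gamma_t=2\sqrt B+\Lambda\beta_t,\qquad \beta_t^2=\log\frac{\det H_t}{\det H_\tau}+2\log\frac{4\tau}\delta .$$

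## 5 Regret Analysis

Define the resolution of the pool and the conversation cap by
$$
\phi_s=\frac{r^{(3-s)/2}}{N^{s+1}},\qquad b^\star=\Big(\frac r{\phi_s}\Big)^2=r^{s-1}N^{2s+2}.
$$
With the convention $1/0=\infty$, let
$$
\Psi(T)=\max_{1\le t\le T}\ \min\Big\{t,\ \ d\sqrt t,\ \ (d-r)\sqrt t+\frac{r\,t}{\sqrt{\min\{b(t),b^\star\}}}\Big\}. \tag{4}
$$

**Theorem 5.1.** *With probability at least $1-2/P$, the Gaussian pool has the following property. On every instance and for every schedule, TieConUCB satisfies $R(T)=\tilde O(\Psi(T))$ with probability at least $1-\delta$.*

**Theorem 5.2.** *With probability at least $1-C/\log P$ over the Gaussian pool, $R^\star(T)=\tilde\Omega(\Psi(T))$ for every horizon and schedule. If the learner is told that the link is logistic, the bound still holds with $b^\star$ replaced by $\infty$.*

Taking $\delta=\phi_s/T$ in Theorem 5.1 and using $\Psi(T)\ge\phi_s$, we conclude that
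$$
R^\star(T)=\tilde\Theta(\Psi(T)).
$$

*Proof Sketch.* Lemma 4.2 gives $\varepsilon=\tilde O(r/\sqrt{\min\{b(\tau),b^\star\}})$ in the epoch starting at $\tau$. The regularizer reduces the effective dimension of that epoch to order $d-r+\varepsilon\sqrt\tau$. This yields the upper bound.

For the lower bound, two indistinguishable parameters do not suffice, because rewards would separate them too quickly. We need a high-dimensional family. Let $\|\theta_0\|\le\frac12$, and let $V\perp\theta_0$ be a subspace with orthonormal basis $e_1,\dots,e_k$. The **cube** of radius $\varepsilon\le\frac12$ in $V$ consists of
$$
\theta_\xi=\theta_0+v_\xi,\qquad v_\xi=\frac\varepsilon{\sqrt k}\sum_{i=1}^k\xi_ie_i,\qquad \xi\in\{\pm1\}^k.
$$
We call it **hidden** if, for at least $7/8$ of the vectors $\xi$, some $\mu_\xi\in\mathcal G_s$ satisfies
$$
\mu_\xi(q^\top\theta_\xi)=\mu_{\rm c}(q^\top\theta_0)\qquad\text{for all }q\in\mathcal Q. \tag{5}
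$$

**Lemma 5.3.** *Fix any pool, a round $t\le T$, and a cube of dimension $k$ and radius $\varepsilon$. Then $R^\star(T)\ge c\varepsilon t$ in each of the following cases:*

- *(a) $\varepsilon\le k/\sqrt{t+4b(t)}$. Here the link may be known to be logistic.*
- *(b) $\varepsilon\le k/\sqrt t$ and the cube is hidden.*

**Lemma 5.4.** *With probability at least $1-C/\log P$ over the Gaussian pool, there are $\theta_0$ and $V\subseteq U$ with $\dim V\ge r/4$ whose cube is hidden for every $\varepsilon\le c\,\phi_s/(\log P)^{C}$.*

To prove Lemma 5.4, we take $V$ orthogonal to the few questions that have unusually close neighbors. The change in utility at all other questions can then be absorbed by a smooth change of link. Complete proofs are in Appendices B and C. ∎

**Regret order.** Let $r=d$, $b(t)=\lfloor\rho t\rfloor$ with $\rho\ge1$, and $T\ge d^2$. Then (4) has three phases:
$$
R^\star(T)=\begin{cases}
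\tilde\Theta(d\sqrt{T/\rho}), & T\le b^\star/\rho,\\
\tilde\Theta(T\phi_s), & b^\star/\rho\le T\le b^\star,\\
\tilde\Theta(d\sqrt T), & T\ge b^\star .
\end{cases}
$$
In the first phase, knowing the link would not improve the rate. In the second, the pool is exhausted, but it is still more accurate than the rewards. In the third, the gain from conversations has disappeared.

**Regret comparisons.** On a Gaussian pool with $\rho\ge1$, the leading term of HyConUCB [2] is $\tilde O(\sqrt{d(d-r)T}+\sqrt{drT/\rho})$. While $\rho T\le b^\star$, our bound is $\tilde O((d-r)\sqrt T+r\sqrt{T/\rho})$, which is no larger and needs no knowledge of the link. For $r=d$ and $\rho T\gg b^\star$, the rate of [2] is unattainable without that knowledge. Unlike [2], we do not optimize the dependence on curvature.

The link-free estimators of [7, 8] are analyzed for independent design vectors. Splitting the pool into disjoint pairs supplies $P/2$ such vectors, so these guarantees decay only as $P^{-1/2}$. The error in Lemma 4.2 decays as $P^{-2s-2}$ once $n\ge b^\star$.

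## 6 Extension to Arbitrary Pools

A platform might try to raise the cap by engineering its key-terms. For slope-bounded links this is impossible.

**Theorem 6.1.** *Let $s=1$. For every pool of $P$ key-terms in the unit ball with $r\ge2$, and for every horizon and schedule, $R^\star(T)\ge c\,\Psi(T)/\sqrt{\log P}$.*

The proof is in Appendix C.3. Gaussian pools are therefore optimal up to logarithmic factors among pools of the same size and rank.

The theorem also separates the two kinds of feedback. Any $P'$ rated key-terms have resolution $\tilde\Omega(r/P'^2)$, while $P$ Gaussian key-terms under comparison have resolution $\tilde O(r/P^4)$. Matching the latter requires $P'=\tilde\Omega(P^2)$.

## 7 Concluding Remarks

Up to logarithmic factors, an unknown comparison link replaces the schedule $b(t)$ by $\min\{b(t),b^\star\}$ in the minimax regret. Because $b^\star$ is a high power of $P$, the cap matters mainly for small pools.

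Three cases remain open. Our upper bound uses a Gaussian pool with $P\gtrsim r\log P$, and does not cover pools with $P$ close to $r$. For $s\ge2$, we have not determined the best engineered pool. Finally, the algorithm takes $s$ and $\Lambda$ as inputs, and we do not know the cost of adapting to them.

## A Auxiliary Results

### A.1 Existence of Near-Tie Designs

We use two known inequalities.

- **Self-bounding functions [18].** Let $Z\ge0$ be a function of independent variables, and let $Z_k$ be functions that do not depend on the $k$-th variable. If $0\le Z-Z_k\le1$ and $\sum_k(Z-Z_k)\le\nu Z$, then $\mathbb P(Z\le\mathbb EZ-x)\le\exp\{-x^2/(2\nu\mathbb EZ+2x/3)\}$.
- **Gaussian matrices [19].** For $M\ge l$, all singular values of an $M\times l$ standard Gaussian matrix lie within $\sqrt l+x$ of $\sqrt M$, with probability at least $1-2e^{-x^2/2}$.

*Proof of Lemma 4.1.* Fix $w\in\mathcal W$ and $j\in\{1,s\}$. Write $h=h_j$, $\nu=m(j+1)$ and $u_k=g_k^\top w$.

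Choose $\nu$ disjoint groups of $\lfloor P/\nu\rfloor$ key-terms. A *candidate* selects one key-term from each group. For $0\le i\le j$, its question $q_i$ is formed from the selections in groups $mi+1,\dots,mi+m$. The values $q_i^\top w/\sigma$ are independent $\mathcal N(0,m)$ variables, so a candidate is a tie with probability at least $ch^j$. The expected number of tied candidates is thus at least $cN^{j+1}h^j=cC_2M$. Fix $C_2$ so that this is at least $4M$.

*Step 1: overlaps are rare.* Condition on the values $u_k$ of the key-terms in a tied candidate $A$. Let $A'\neq A$ be a candidate that shares a key-term with $A$, and suppose that they differ in $l\ge1$ questions. Each of these questions contains a key-term outside $A$, and different questions use different groups. Their values are therefore conditionally independent, with densities at most $1$.

- If $l\le j$, there are at most $CN^l$ choices of $A'$. For $A'$ to be tied, its $l$ new values must lie within $2h$ of the value of a shared question. This has probability at most $(4h)^l$.
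- If $l=j+1$, there are at most $\nu N^{j+1}/P$ choices. Each is tied with probability at most $(2h)^j$.

Since $(Nh)^j=C_2M/N\le C_2M/P\le1$, the expected number of tied $A'$ is at most $C(C_2M/P)^{1/j}$. This is at most $1/2$ for large $C_0$. So a tied candidate meets no other with conditional probability at least $1/2$.

Let $Z$ be the largest number of pairwise disjoint tied candidates. We have shown that $\mathbb EZ\ge2M$.

*Step 2: concentration.* Let $Z_k$ be the same maximum over candidates that avoid key-term $k$. Then $0\le Z-Z_k\le1$. The difference vanishes unless $k$ belongs to a fixed maximum family, so $\sum_k(Z-Z_k)\le\nu Z$. Taking $x=\mathbb EZ/2$ gives $\mathbb P(Z<M)\le e^{-M/(5\nu)}$.

*Step 3: conditioning of the design.* Condition on all the $u_k$. If $Z\ge M$, select $M$ disjoint ties using these values alone. Their weights also depend only on the $u_k$, and the vectors $\Pi_wg_k$ are independent of the $u_k$. The $M$ contrasts are therefore independent $\mathcal N(0,m\sigma^2\Pi_w)$ vectors.

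If $M\ge16r$, their empirical second moment lies between $\frac14m\sigma^2\Pi_w$ and $\frac94m\sigma^2\Pi_w$, except with probability $2e^{-M/32}$. The uniform distribution on these ties then satisfies (3).

The same matrix bound, applied to $M$ questions with disjoint key-terms, gives $\pi_0$. For large $C_1$, a union bound over the at most $2P^{(3s+2)r}$ pairs $(w,j)$ leaves total failure probability at most $1/P$. The bound on the feature norms fails with probability at most $1/P$. ∎

### A.2 Guarantees for Direction Estimation

*Proof of Lemma 4.2.* Let $\vartheta=P_U\theta^\star$, $\varrho=\|\vartheta\|$ and $D(w)=\operatorname{dist}(\vartheta,\mathbb R_+w)$. We have $D\le\varrho\le S$, and $D$ is $\varrho$-Lipschitz on the unit sphere.

If $n'=0$, then $n\le C$ and the claim is trivial. Otherwise $\mathsf e\le C\sigma^{-2}\log(2n/\delta)/\sqrt n$, so it suffices to prove $D\le C(\mathsf e+f_s)$. We may assume $\mathsf e\le\chi\varrho/4$, since otherwise $D\le\varrho\le C\mathsf e$.

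Each of the at most $2J+1$ batches averages $n'$ conditionally independent and identically distributed vectors of norm at most $2(s+1)/\sigma^2$. Apply the bounded differences inequality to the norm of the deviation. With probability at least $1-\delta$, every batch average is within $\mathsf e$ of its conditional mean. We work on this event.

*Step 1: initialization.* Since $\mu_{\rm d}(0)=\frac12$, we have $\mu_{\rm d}(q^\top\vartheta)-\frac12=\alpha_q\,q^\top\vartheta$ for some $\alpha_q\in[1/\Lambda,\Lambda]$. Thus $\mathbb E\hat g_0=A_0\vartheta$ with $K^{-1}P_U\preceq A_0\preceq KP_U$. As $\mathsf e\le\varrho/(2K)$,
$$
\hat g_0^\top\vartheta\ge\frac{\varrho^2}{2K},\qquad \frac\varrho{2K}\le\|\hat g_0\|\le2K\varrho .
$$
Using $\Delta\le1/(8K^2)$, we obtain for the initial $w$
$$
w^\top\vartheta\ge\frac\varrho{8K^2},\qquad \frac1{4K^3}\le\varrho\eta\le\frac1K. \tag{6}
$$

*Step 2: the mean of a batch.* Suppose that the current $w$ satisfies (6). Write $\vartheta=aw+p$ with $p\perp w$, so that $a>0$ and $D=\|p\|$. We claim that every order-$j$ tie satisfies
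$$
\sum_i\ell_i\mu_{\rm d}(q_i^\top\vartheta)=\alpha\,z^\top p+\mathrm{err},\qquad
|\mathrm{err}|\le C\varrho(\sigma h_j)^j+C\,\mathbf 1\{j\ge2\}(\sigma h_j+D)D, \tag{7}
$$
for some $\alpha\in[1/\Lambda,\Lambda]$ that depends on the tie.

For $j=1$, the weights are $\pm(1,-1)/\sqrt2$. The left side equals $\alpha\sum_i\ell_iq_i^\top\vartheta$, where $\alpha$ is a secant slope of $\mu_{\rm d}$. Hence $\mathrm{err}=\alpha a\sum_i\ell_iq_i^\top w$, which is at most $\Lambda\varrho\sigma h_1$ in absolute value.

For $j=s\ge2$, put $a_i=a\,q_i^\top w$, so that $|a_i-a_0|\le\varrho\sigma h_s$. The bound on $\ddot\mu_{\rm d}$ gives
$$
\mu_{\rm d}(q_i^\top\vartheta)=\mu_{\rm d}(a_i)+\dot\mu_{\rm d}(a_0)\,q_i^\top p+O(\sigma h_sD+D^2).
$$
By (2), the weights cancel the Taylor polynomial of $\mu_{\rm d}$ of degree $s-1$ at $a_0$. So $|\sum_i\ell_i\mu_{\rm d}(a_i)|\le C(\varrho\sigma h_s)^s$, and (7) holds with $\alpha=\dot\mu_{\rm d}(a_0)$.

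By (3), the matrix $A=\sigma^{-2}\mathbb E[\alpha zz^\top]$ satisfies $K^{-1}\Pi_w\preceq A\preceq K\Pi_w$. Cauchy–Schwarz and (3) also give $\|\mathbb E[\mathrm{err}\cdot z]\|\le\sqrt5\,\sigma\max|\mathrm{err}|$. Therefore
$$
\|\hat g-Ap\|\le\mathsf e+C\varrho f_j+C\,\mathbf 1\{j\ge2\}(h_j+D/\sigma)D. \tag{8}
$$

*Step 3: contraction.* Suppose that the last term of (8) is at most $D/(2K)$. This is automatic for $j=1$. Let $D^+$ be the distance after the update. The point $a(w+\eta\hat g)$ lies on the updated ray before rounding, and $a\eta K\le1$ by (6). Hence
$$
D^+\le\|p-a\eta\hat g\|+\varrho\Delta\le\Big(1-\frac{a\eta}{2K}\Big)D+\mathsf e+C\varrho f_j+\varrho\Delta .
$$
By (6), $a\eta/(2K)\ge\chi$. Together with (1), this gives
$$
D^+\le(1-\chi)D+E_j,\qquad E_j=\mathsf e+C\varrho f_j. \tag{9}
$$
In particular, $D^+\le\max\{D,E_j/\chi\}$. For large $C_0$, (1) gives $E_j/\chi\le\varrho/2$. Since $w^\top\vartheta=\sqrt{\varrho^2-D^2}$ whenever $D<\varrho$, the update preserves (6).

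*Step 4: the two stages.* Iterating (9) with $j=1$ gives
$$
D\le Se^{-\chi J}+E_1/\chi\le C(\mathsf e+f_1).
$$
This proves the lemma if $s=1$ or $\mathsf e>f_1$.

Otherwise the second stage starts with $\max\{D,E_s/\chi\}\le C_3f_1\le C_3/P$ for a constant $C_3$. We have $h_s\le1/P$ and $1/(P\sigma)\le3/\sqrt P$. So for large $C_0$, the last term of (8) is at most $D/(2K)$ whenever $D\le C_3/P$. By induction, both (9) and the bound $D\le C_3/P$ hold throughout the stage. After $J$ further steps, $D\le C(\mathsf e+f_s)$. ∎

## B The Regret Upper Bound

We use Theorem 1 and Lemma 11 of [20], in the following form. Let $H_\tau\succeq I$ be known at the start of the epoch, let the $x_i$ be predictable with $\|x_i\|\le1$, and let the noise $\zeta_i$ be conditionally $1$-sub-Gaussian. With probability at least $1-\delta/(4\tau)$, we have $\|\sum_{\tau\le i<t}\zeta_ix_i\|_{H_t^{-1}}\le\beta_t$ for all $t$. Moreover, $\sum_{\tau\le i<t}\|x_i\|^2_{H_i^{-1}}\le2\log(\det H_t/\det H_\tau)$ always holds.

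*Proof of Theorem 5.1.* Fix a pool that satisfies Lemma 4.1, and set $\zeta_i=y_i-\mu_{\rm c}(x_i^\top\theta^\star)$. With probability at least $1-\delta$, Lemma 4.2 holds for all runs and the bound above holds in all epochs.

Consider the epoch starting at $\tau\le T$. If $b(\tau)\ge1$, the last completed run has budget $n>b(\tau)/4$. Since $\sigma^{-2}\le9r\log P$ and $f_s\le C\phi_s\log P$,
$$
\varepsilon=\tilde O\big(r/\sqrt{\min\{b(\tau),b^\star\}}\big). \tag{10}
$$

In a greedy epoch, $\theta^\star$ is within $\varepsilon$ of a nonnegative multiple of $w$. Each round therefore costs at most $2\Lambda\varepsilon$.

In any other epoch, $\theta^\star\in\Theta'$. Let $\psi=\hat\theta_t-\theta^\star$. First-order optimality over the convex set $\Theta'$ gives
$$
\frac1\Lambda\sum_i(x_i^\top\psi)^2\le\sum_i\big\{\mu_{\rm c}(x_i^\top\hat\theta_t)-\mu_{\rm c}(x_i^\top\theta^\star)\big\}x_i^\top\psi\le\sum_i\zeta_ix_i^\top\psi\le\beta_t\|\psi\|_{H_t}.
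$$
Also $\|\psi\|_{H_\tau}^2\le4B$. Hence $\|\psi\|^2_{H_t}\le4B+\Lambda\beta_t\|\psi\|_{H_t}$, which implies $\|\psi\|_{H_t}\le\gamma_t$.

By optimism, round $t$ costs at most $2\Lambda\gamma_t\|x_t\|_{H_t^{-1}}$. Let $\Gamma$ be the final value of $\log(\det H_t/\det H_\tau)$ in the epoch. By Cauchy–Schwarz, the epoch costs $\tilde O(\sqrt\tau\,(B+\Gamma))$. There are two cases.

- If $\varepsilon\sqrt\tau>d$, then $B=S^2$ and $\Gamma\le d\log(1+\tau)$.
- If $\varepsilon\sqrt\tau\le d$ and $r<d$, apply Hadamard's inequality in an eigenbasis of $H_\tau$. Each of the $d-r+1$ directions in $\ker\Pi_w$ contributes at most $\log(1+\tau)$ to $\Gamma$. The other directions together contribute at most $\tau\cdot\varepsilon/\sqrt\tau$. So $B+\Gamma=\tilde O(d-r+\varepsilon\sqrt\tau)$.

Every epoch, greedy or not, thus costs $\tilde O(\min\{d\sqrt\tau,(d-r)\sqrt\tau+\varepsilon\tau\})$. It also costs at most $\tau$. By (10), its cost is $\tilde O(\Psi(T))$. There are at most $1+\log_2T$ epochs. ∎

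## C The Regret Lower Bounds

### C.1 From Cubes to Regret

*Proof of Lemma 5.3.* In every round, offer the arms $k^{-1/2}\sum_i\xi'_ie_i$ for $\xi'\in\{\pm1\}^k$. Attach each key-term to one additional arm that has the same feature and is never offered. Under $\theta_\xi$, arm $\xi'$ has utility $\varepsilon(1-2\iota)$, where $\iota$ is the fraction of coordinates in which $\xi'$ and $\xi$ differ. Its regret is at least $c\varepsilon\iota$.

Let $\mathbb P_\xi$ be the law of the first $t$ rounds when rewards follow $\theta_\xi$. In case (a), let the answers have means $\mu_{\rm c}(q^\top\theta_\xi)$. In case (b), let them have means $\mu_{\rm c}(q^\top\theta_0)$.

Bernoulli laws with logits $u$ and $u'$ have divergence at most $(u-u')^2/8$. Flipping $\xi_i$ changes the logit of a reward by $2\varepsilon/k$. It changes the logit of an answer by $2\varepsilon|q^\top e_i|/\sqrt k$ in case (a), and not at all in case (b). Write $\xi^{(i)}$ for the flipped vector. Since $\sum_i(q^\top e_i)^2\le4$, the chain rule gives
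$$
\frac1k\sum_{i=1}^k\mathrm{KL}(\mathbb P_\xi\,\|\,\mathbb P_{\xi^{(i)}})\le\frac{\varepsilon^2}{2k^2}\big(t+4b(t)\mathbf 1\{\text{case (a)}\}\big)\le\frac12 .
$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. The expectation of $\iota$, averaged over $\xi$ and over the $t$ rounds, is therefore at least $1/4$.

In case (a), every $\mathbb P_\xi$ is a valid instance. In case (b), at least $7/8$ of them are, by (5). As $\iota\le1$, some valid instance has average expected $\iota$ at least $1/8$. ∎

*Proof of Theorem 5.2.* Fix $t\le T$, and apply Lemma 5.3 three times with the largest permitted radius.

- If $r<d$, the cube in $U^\perp$ with $\theta_0=0$ is hidden, with $\mu_\xi=\mu_{\rm c}$. It gives $c\min\{t,(d-r)\sqrt t\}$.
- The cube in $U$ with $\theta_0=0$ gives $c\min\{t,r\sqrt t,rt/\sqrt{b(t)}\}$ by case (a).
- The cube of Lemma 5.4 gives $\tilde\Omega(\min\{t,r\sqrt t,rt/\sqrt{b^\star}\})$.

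The largest of these bounds is at least the minimum in (4), up to constant and logarithmic factors. Now maximize over $t$. The first two cubes use only the logistic link, which proves the second claim. ∎

### C.2 Hiding a Cube in the Link

We use Favard's interpolation theorem, in the form given in [21]. Suppose that data on more than $s$ distinct real nodes have all their order-$s$ divided differences bounded by $\Upsilon$ in absolute value. Then they have an interpolant $F$ such that $F^{(s-1)}$ is absolutely continuous and $|F^{(s)}|\le C_s\Upsilon$. The constant $C_s$ depends only on $s$. We extend $F$ beyond the extreme nodes by its Taylor polynomials of degree $s-1$.

*Proof of Lemma 5.4.* Fix a unit vector $w_0\in U$ before the pool is drawn, and let $\theta_0=w_0/2$. Each question can be written as $q=\sigma\sum_ia_ig_i$, where the *pattern* $a\in\{0,\pm1\}^P$ has exactly $m$ nonzero entries. Its *value* is $u(q)=q^\top w_0/\sigma$. The values are almost surely distinct. Set
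$$
\omega=\frac1{N\log^sP},\qquad \zeta=\frac rN<1 .
$$

Suppose that $q_0,\dots,q_j$ have affinely independent patterns. Then $(u(q_l)-u(q_0))_{l=1}^j$ is Gaussian, and its covariance is a nonsingular integer matrix. The determinant is at least $1$, so the density is at most $1$.

*Step 1: close questions have independent patterns.* Consider a minimal affinely dependent set of $j+2\le s+1$ patterns. The patterns lie on a sphere, so no three are collinear and $j\ge2$.

By minimality, all coefficients in the dependence are nonzero. Every key-term that occurs must therefore occur at least twice. The set thus involves at most $m(j+2)/2\le mj$ key-terms, and there are at most $CN^j$ such sets.

Each set contains $j+1$ affinely independent patterns. Its values therefore fit in an interval of length $2\omega$ with probability at most $(4\omega)^j$. Summing over $j$, the following event has probability at least $1-C/\log P$: any set of at most $s+1$ questions whose values fit in such an interval has affinely independent patterns.

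*Step 2: few questions are crowded.* Call $q_0$ *crowded* if there are distinct other questions $q_1,\dots,q_j$, with $1\le j\le s$, such that
$$
\prod_{l=1}^j\frac{|u(q_l)-u(q_0)|}\omega\le\zeta .
$$
After deleting the factors larger than $1$, we may assume that every factor is at most $1$. At least one factor remains, because $\zeta<1$. On the event of Step 1, the remaining patterns are affinely independent.

The set $\{y\in[-1,1]^j:\prod_l|y_l|\le\zeta\}$ has volume
$$
2^j\zeta\sum_{i<j}\frac{\log^i(1/\zeta)}{i!}\le C\zeta\log^{s-1}P .
$$
The expected number of affinely independent tuples of this kind is therefore at most
$$
\sum_{j=1}^s(2N)^{j+1}\omega^j\cdot C\zeta\log^{s-1}P\le\frac{Cr}{\log P}.
$$
By Markov's inequality, with probability at least $1-C/\log P$ there are at most $r/4$ crowded questions. Let $V$ be the orthogonal complement in $U$ of $w_0$ and these questions. Then $\dim V\ge r-1-r/4\ge r/4$.

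*Step 3: divided differences.* Hoeffding's inequality and a union bound over $\mathcal Q$ show that at least $7/8$ of the vectors $\xi$ satisfy
$$
\max_{q\in\mathcal Q}|q^\top v_\xi|\le C\varepsilon\sqrt{(\log P)/r}.
$$
Fix such a $\xi$. Assign the datum $q^\top v_\xi$ to the node $q^\top\theta_0=\sigma u(q)/2\in[-1,1]$. A divided difference of order $j\le s$ has the form
$$
\sum_{i=0}^j\frac{q_i^\top v_\xi}{\prod_{l\ne i}(q_i-q_l)^\top\theta_0}.
$$
If $q_i$ is crowded, its numerator is zero. Otherwise its denominator is at least $\zeta(\sigma\omega/2)^j$ in absolute value. All divided differences of order at most $s$ are thus bounded by
$$
\Upsilon=\frac{C\varepsilon\sqrt{(\log P)/r}}{\zeta(\sigma\omega)^s}\le C(\log P)^C\,\frac\varepsilon{\phi_s}.
$$

Let $F$ be Favard's interpolant. For each $j<s$, the mean value theorem for divided differences gives a point of $[-1,1]$ at which $|F^{(j)}|\le j!\,\Upsilon$. Integrating downward from order $s$ yields
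$$
|F^{(j)}|\le C\Upsilon\quad\text{on }[-4S,4S],\qquad 0\le j\le s. \tag{11}
$$
Since $\mathcal Q=-\mathcal Q$, the data are odd. We may therefore replace $F$ by its odd part, which still interpolates and satisfies (11).

*Step 4: the link.* Let $\Phi(u)=u+F(u)$, so that $\Phi(q^\top\theta_0)=q^\top\theta_\xi$ for every $q\in\mathcal Q$. By the assumption on $\varepsilon$, the quantity $\Upsilon$ is below a constant of our choice. Then $\Phi$ is odd and strictly increasing on $[-4S,4S]$, and its image contains $[-2S,2S]$. Define
$$
\mu_\xi=\mu_{\rm c}\circ\Phi^{-1}.
$$
This function satisfies (5) and $\mu_\xi(-u)=1-\mu_\xi(u)$. By (11) and the chain rule, the derivatives of $\mu_\xi-\mu_{\rm c}$ up to order $s$ are at most $C\Upsilon$ in absolute value. Since $\mu_{\rm c}$ satisfies the inequalities defining $\mathcal G_s$ strictly, we have $\mu_\xi\in\mathcal G_s$. ∎

### C.3 Arbitrary Pools

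*Proof of Theorem 6.1.* The first two cubes in the proof of Theorem 5.2 are available for every pool. It remains to hide a cube of dimension at least $r/4$ at every radius $\varepsilon\le cr/(N^2\sqrt{\log P})$.

Let $\mathcal Z$ be the set of nonzero differences $q-q'$ of questions, so that $|\mathcal Z|\le4N^2$. If $w_0$ is uniform on the unit sphere of $U$, then $\mathbb P(|z^\top w_0|\le y\|z\|)\le Cy\sqrt r$ for every $z\in\mathcal Z$ and $y>0$. Hence there is a $w_0$ for which all but at most $r/4$ of the vectors in $\mathcal Z$ satisfy
$$
|z^\top w_0|\ge c\sqrt r\,\|z\|/N^2 .
$$
Set $\theta_0=w_0/2$. Let $V$ be the orthogonal complement in $U$ of $w_0$ and the exceptional vectors, so that $\dim V\ge r/4$.

By Hoeffding's inequality, at least $7/8$ of the vectors $\xi$ satisfy $|z^\top v_\xi|\le C\varepsilon\|z\|\sqrt{(\log P)/r}$ for all $z\in\mathcal Z$. The exceptional vectors have $z^\top v_\xi=0$. For these $\xi$ and all $z\in\mathcal Z$, it follows that
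$$
|z^\top v_\xi|\le\Upsilon\,|z^\top\theta_0|,\qquad \Upsilon=C\varepsilon N^2\sqrt{\log P}\,/\,r .
$$
The map $q^\top\theta_0\mapsto q^\top v_\xi$ is therefore well defined, odd and $\Upsilon$-Lipschitz. Extend it linearly between the nodes and by constants beyond them. The extension is odd and satisfies (11) with $s=1$. Step 4 of Appendix C.2 now shows that the cube is hidden, and Lemma 5.3(b) completes the proof. ∎
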